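\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{asmp}{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\hx}{\hat{x}}
\DeclareMathOperator{\Fix}{Fix}

\title{A Short Proof of the Convergence of ARock under Unbounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous algorithms save time by computing with outdated information.
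Hannah and Yin proved that the asynchronous fixed-point algorithm ARock
converges weakly with probability $1$ even when the age of this information is
unbounded. Their proof builds a Lyapunov function with infinite memory, and
then has to show that the memory fades.

This paper gives a short proof that needs neither step. In total mean square,
the error caused by the delays is at most the root-mean-square delay $\sigma$
times the size of the updates. This one estimate lets the usual argument for
undelayed iterations go through.

The shorter proof also gives more. For stochastic delays and $m$ blocks, every
constant step size below $(1+2\sigma/\sqrt m)^{-1}$ works, and the delays need
not be ``evenly old''. For deterministic delays, the whole sequence converges,
and not only its subsequences of bounded delay.
\end{abstract}

\section{Introduction}
Large optimization problems are solved on many processors at once, and much
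time is lost if the processors must wait for one another. An asynchronous
algorithm lets each of them proceed with whatever data it has. On a congested
network these data may be arbitrarily old, so convergence guarantees that allow
unbounded delays are desirable. Hannah and Yin \cite{HY} obtained such
guarantees for the ARock algorithm of Peng, Xu, Yan and Yin \cite{ARock}. Our
aim is to prove them by a simpler argument.

\subsection{Fixed-point algorithms and ARock}
Let $\HH=\HH_1\times\dots\times\HH_m$ be a separable real Hilbert space, split
into $m$ orthogonal blocks. Let $T:\HH\to\HH$ be \textbf{nonexpansive}
($1$-Lipschitz), with a nonempty set $\Fix(T)$ of fixed points, and put
$S=I-T$. The Krasnosel'ski\u{\i}--Mann iteration $x^{k+1}=x^k-\eta_kSx^k$
includes gradient descent, forward-backward splitting and ADMM. ARock modifies
it by changing a single block per step, and by evaluating $S$ at an outdated
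point. We write $S_ix$ for the orthogonal projection of $Sx$ onto block $i$.

\begin{defn}[ARock]
Given a point $x^0\in\HH$, step sizes $\eta_k>0$, block indices $i(k)$ and
delayed iterates $\hx^k$, set
\[
x^{k+1}=x^k-\eta_kS_{i(k)}\hx^k,\qquad k=0,1,2,\ldots
\]
\end{defn}

\subsection{Setup}
We use the model of \cite{HY}. Step $k$ has a \textbf{delay vector}
$\vec j(k)=(j(k,1),\ldots,j(k,m))$ of nonnegative integers. With $x^n=x^0$ for
$n<0$, the \textbf{delayed iterate} and the \textbf{current delay} are
\[
\hx^k=\bigl(x_1^{k-j(k,1)},\ldots,x_m^{k-j(k,m)}\bigr),
\qquad j(k)=\max_i j(k,i).
\]
The following assumption is in force throughout.

\begin{asmp}[Block sequence]\label{a:blocks}
The indices $i(k)$ are IID and uniform on $\{1,\ldots,m\}$, and their sequence
is independent of the sequence of delay vectors.
\end{asmp}

\subsection{New results and contributions}

\subsubsection{Stochastic unbounded delay}

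\begin{thm}[Convergence under stochastic delays]\label{t:stoch}
Let the delay vectors be IID, with $\sigma=(\EE[j(0)^2])^{1/2}<\infty$. Use a
constant step size $\eta_k=\eta$ such that
\[
0<\eta<\Bigl(1+\frac{2\sigma}{\sqrt m}\Bigr)^{-1}.
\]
Then almost surely $x^k$ converges weakly to a fixed point of $T$.
\end{thm}

This contains the main theorem of \cite{HY}. Below, case (a) is its general
form \cite[Theorem 4]{HY}, and cases (b) and (c) are its explicit forms
\cite[Theorem 1]{HY}. Sums over $l$ start at $l=1$.

\begin{cor}[The Hannah--Yin theorem]\label{c:HY}
Let the delay vectors be IID, put $P_l=\PP[j(0)\ge l]$, and let $\eta_k=ch$
with $c\in(0,1)$. Almost surely $x^k$ converges weakly to a fixed point of $T$
in each of these cases:
\begin{enumerate}
\item[(a)] $\eps_l>0$, $\sum_l1/\eps_l<\infty$, $\sum_l l\eps_lP_l<\infty$, and
$1/h=1+\sum_l(\eps_lP_l/m+1/\eps_l)$;
\item[(b)] $\sum_l(lP_l)^{1/2}<\infty$ and
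$1/h=1+\sum_l(P_l/m)^{1/2}(l^{1/2}+l^{-1/2})$;
\item[(c)] $\sum_l lP_l^{1/2}<\infty$ and $1/h=1+2\sum_l(P_l/m)^{1/2}$.
\end{enumerate}
\end{cor}

Hannah and Yin assume in addition that the delays are \emph{evenly old},
meaning that the differences $|j(k,i)-j(k,i')|$ are uniformly bounded. We do
not need this. Theorem~\ref{t:stoch} also admits heavier tails. Each of
(a)--(c) implies $\sum_l(lP_l)^{1/2}<\infty$ (for (a), by Cauchy--Schwarz), so
for $P_l=l^{-\alpha}$ they require $\alpha>3$. The condition $\sigma<\infty$
requires only $\alpha>2$.

\subsubsection{Deterministic unbounded delay}
The same method proves the second result of \cite{HY}, in which the step size
adapts to the current delay.

\begin{thm}[Convergence under deterministic delays]\label{t:det}
Let the delay vectors be arbitrary, subject to $\liminf_k j(k)<\infty$. Fix
$c\in(0,1)$ and $\gamma>0$, and let
\[
\eta_k=c\Bigl(1+\frac1{\sqrt m}\Bigl(1+\frac1\gamma
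+\frac{(j(k)+1)^{2+\gamma}}{2+\gamma}\Bigr)\Bigr)^{-1}.
\]
Then almost surely the whole sequence $x^k$ converges weakly to a fixed point
of $T$.
\end{thm}

In \cite[Theorem 2]{HY}, convergence is asserted along the subsequences
$\{k:j(k)\le J\}$. The version with general parameters
\cite[Theorem 6]{HY} is covered by Theorem~\ref{t:general} below.

\subsection{Related work}
For delays bounded by $\tau$, Peng, Xu, Yan and Yin \cite{ARock} proved
convergence with step sizes below $(1+2\tau/\sqrt m)^{-1}$, using a specially
designed metric on $\HH^{\tau+1}$. Theorem~\ref{t:stoch} has the same
threshold, with the root-mean-square delay in place of the maximum.

The only earlier proof of the Hannah--Yin theorem that we know is the original
one. It turns
\[
\|x^k-z\|^2+\frac1m\sum_{l}c_l\|x^{k+1-l}-x^{k-l}\|^2,\qquad z\in\Fix(T),
\]
into a supermartingale by solving a recursion for the coefficients $c_l$. The
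added series must then be shown to vanish. That takes a Borel--Cantelli
argument, a classification of the delay vectors into finitely many patterns,
and a convolution lemma. A further argument transfers convergence of the
residual from these patterns to $x^k$. The patterns are the reason for assuming
evenly old delays, and the convolution is the reason for the factor $l$ in
case (a). None of these steps occurs below. Related Lyapunov functions have
since been used for linear rates \cite{HY2} and for coordinate descent
\cite{SHY}. An application of the method to decentralized optimization
\cite{WYLYS} retains the evenly old assumption.

Our ingredients have precedents. The closest is \cite[Lemma 5]{PXYY}, where a
descent inequality for an objective function, together with a finite second
moment of the delay, gives square-summable updates. That result concerns
composite minimization in finite dimensions, with all blocks equally delayed,
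and is used to show that limit points are critical. A second-moment quantity
also sets the step size in \cite[Section 3]{SHY}. Feyzmahdavian and Johansson
\cite[Lemma 3.5]{FJ} formulate the absorption of delayed terms as a general
sequence lemma for bounded delays, and obtain linear rates for ARock with
pseudo-contractive operators. Wu et al.\ \cite{WMFJ} extend this lemma to
delay-adaptive step sizes. What we add is the observation that, for a general
nonexpansive operator, such a summation makes the \emph{total} delay error
integrable. Almost sure convergence can then be read off from $\|x^k-z\|^2$
itself.

\subsection{Structure of the paper}
Section~\ref{s:stoch} proves Theorem~\ref{t:stoch} and Corollary~\ref{c:HY}.
Section~\ref{s:det} reuses its preliminary results to treat deterministic
delays.

\section{Proof of Convergence for Stochastic Unbounded Delays}\label{s:stoch}

\subsection{Proof outline}
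As for undelayed iterations, we show that the distance to each fixed point
converges and that the residual $Sx^k$ tends to $0$. Both will follow from the
estimate \eqref{e:key}. The one probabilistic theorem we quote is Doob's: a
supermartingale $Y_k$ with $\sup_k\EE[\max(-Y_k,0)]<\infty$ converges almost
surely to a finite limit \cite[Section 4.2]{Durrett}.

That the two properties suffice is classical \cite{Opial,CP}, and is quoted in
\cite{HY}. We include the proof for completeness. The operator $S$ is
$2$-Lipschitz, and expanding $\|(x-y)-(Sx-Sy)\|^2\le\|x-y\|^2$ gives
\begin{equation}\label{e:coco}
\|Sx-Sy\|^2\le2\langle Sx-Sy,x-y\rangle .
\end{equation}

\begin{prop}[Convergence criterion]\label{p:opial}
Suppose that $\|Sx^k\|\to0$ almost surely and that, for each $z\in\Fix(T)$,
$\|x^k-z\|$ almost surely has a finite limit. Then almost surely $x^k$
converges weakly to a fixed point of $T$.
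\end{prop}

\begin{proof}
Let $D$ be a countable dense subset of $\Fix(T)$. Almost every outcome
satisfies the hypotheses for all $z\in D$ at once; fix such an outcome. Then
$x^k$ is bounded. If a subsequence converges weakly to $y$, taking $x=x^k$ in
\eqref{e:coco} and passing to the limit gives $\|Sy\|^2\le0$, so
$y\in\Fix(T)$. Let $y'$ be another such limit. For $z,z'\in D$ the sequence
\[
2\langle x^k,z-z'\rangle=\|x^k-z'\|^2-\|x^k-z\|^2+\|z\|^2-\|z'\|^2
\]
converges, so $\langle y-y',z-z'\rangle=0$. Letting $z\to y$ and $z'\to y'$
gives $y=y'$. A bounded sequence in $\HH$ with only one weak subsequential
limit converges weakly.
\end{proof}

\subsection{Preliminary results}\label{s:prelim}
Here the step sizes are nonrandom, and only Assumption~\ref{a:blocks} is used.
Denote the update, the delay error and the delayed residual by
\[
d^k=x^{k+1}-x^k,\qquad e^k=x^k-\hx^k,\qquad s^k=S\hx^k,
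\]
with $d^k=0$ for $k<0$. Block $i$ of $e^k$ equals
$\sum_{l=1}^{j(k,i)}d_i^{k-l}$. Thus $e^k$ is the sum, over $1\le l\le j(k)$,
of the projection of $d^{k-l}$ onto the blocks $i$ with $j(k,i)\ge l$, and
\begin{equation}\label{e:tele}
\|e^k\|\le\sum_{l=1}^{j(k)}\|d^{k-l}\|.
\end{equation}

Since $\hx^k$ is assembled from blocks of $x^0,\ldots,x^k$, induction shows
that each $x^k$ and $\hx^k$ takes finitely many values. In particular, they
have finite moments. Let $\cF^k$ be generated by $i(0),\ldots,i(k-1)$ and
$\vec j(0),\ldots,\vec j(k)$. Then $x^k,e^k,s^k$ are $\cF^k$-measurable, while
$i(k)$ is independent of $\cF^k$. Hence
\begin{equation}\label{e:mom}
\EE[d^k\mid\cF^k]=-\frac{\eta_k}{m}s^k,\qquad
\EE[\|d^k\|^2\mid\cF^k]=\frac{\eta_k^2}{m}\|s^k\|^2 .
\end{equation}
For $z\in\Fix(T)$, inequality \eqref{e:coco} at the points $\hx^k$ and $z$
gives
\[
2\langle s^k,x^k-z\rangle
=2\langle s^k,\hx^k-z\rangle+2\langle s^k,e^k\rangle
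\ge\|s^k\|^2-2\|s^k\|\|e^k\|.
\]
Expanding $\|(x^k-z)+d^k\|^2$, as in the first step of \cite{ARock,HY}, we get
\begin{equation}\label{e:step}
\EE[\|x^{k+1}-z\|^2\mid\cF^k]\le\|x^k-z\|^2
-\frac{\eta_k(1-\eta_k)}{m}\|s^k\|^2+\frac{w_k}{m},
\qquad w_k:=2\eta_k\|s^k\|\|e^k\| .
\end{equation}
The negative term need not outweigh $w_k$ at any given step. It is enough that
it does so in total and on average.

\begin{lem}[Summation lemma]\label{l:sum}
Suppose that for some $c\in(0,1)$ and every $n$,
\begin{equation}\label{e:hyp}
\sum_{k<n}\EE w_k\le\sum_{k<n}\eta_k(c-\eta_k)\EE\|s^k\|^2 .
\end{equation}
Then $\sum_k\eta_k\EE\|s^k\|^2<\infty$, and for each $z\in\Fix(T)$,
$\|x^k-z\|$ almost surely has a finite limit.
\end{lem}

\begin{proof}
Take expectations in \eqref{e:step}, sum over $0\le k<n$, and insert
\eqref{e:hyp}. This gives
\[
(1-c)\sum_{k<n}\eta_k\EE\|s^k\|^2\le m\|x^0-z\|^2,
\]
which proves the first claim. By \eqref{e:hyp} again, $W=\sum_kw_k$ has finite
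expectation. We finish in the manner of Robbins and Siegmund \cite{RS}. By
\eqref{e:step}, $\|x^k-z\|^2-\frac1m\sum_{t<k}w_t$ is a supermartingale. It is
bounded below by $-W/m$, so it converges almost surely by Doob's theorem. As
$W<\infty$ almost surely, $\|x^k-z\|^2$ converges too.
\end{proof}

\subsection{Convergence proof}

\begin{proof}[Proof of Theorem~\ref{t:stoch}]
Let $p_j=\PP[j(0)=j]$. By \eqref{e:tele} and Cauchy--Schwarz,
$\|e^k\|^2\le j(k)\sum_{l=1}^{j(k)}\|d^{k-l}\|^2$. The updates before step $k$
depend only on earlier blocks and delays, so $j(k)$ is independent of them.
Therefore
\[
\EE\|e^k\|^2\le\sum_{j\ge1}p_j\,j\sum_{l=1}^{j}\EE\|d^{k-l}\|^2 .
\]
Sum over $k<n$. Each of the $j$ values of $l$ contributes at most
$\sum_{k<n}\EE\|d^k\|^2$, and $\sum_jp_jj^2=\sigma^2$. With \eqref{e:mom} this
yields
\begin{equation}\label{e:key}
\sum_{k<n}\EE\|e^k\|^2\le\sigma^2\sum_{k<n}\EE\|d^k\|^2
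=\frac{\sigma^2\eta^2}{m}\sum_{k<n}\EE\|s^k\|^2 .
\end{equation}
By Cauchy--Schwarz once more,
\[
\sum_{k<n}\EE w_k
\le2\eta\Bigl(\sum_{k<n}\EE\|s^k\|^2\Bigr)^{1/2}
\Bigl(\sum_{k<n}\EE\|e^k\|^2\Bigr)^{1/2}
\le\frac{2\sigma\eta^2}{\sqrt m}\sum_{k<n}\EE\|s^k\|^2 .
\]
This is \eqref{e:hyp} with $c=\eta(1+2\sigma/\sqrt m)<1$. By
Lemma~\ref{l:sum}, the distance to each fixed point converges almost surely,
and $\EE\sum_k\|s^k\|^2<\infty$. By \eqref{e:key}, also
$\EE\sum_k\|e^k\|^2<\infty$. Both series are thus finite almost surely, so
\[
\|Sx^k\|\le\|s^k\|+2\|e^k\|\to0\quad\text{almost surely}.
\]
Proposition~\ref{p:opial} completes the proof.
\end{proof}

\subsection{Parameter choice}
The proof above has no parameters to tune. It remains to check that its step
size range includes every choice made in \cite{HY}.

\begin{proof}[Proof of Corollary~\ref{c:HY}]
Since $j(0)=\sum_l\mathbf 1_{\{j(0)\ge l\}}$, the triangle inequality in $L^2$
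gives $\sigma\le\sum_lP_l^{1/2}$. In each of (a)--(c), $1/h-1$ is a convergent
series whose $l$th term is at least $2(P_l/m)^{1/2}$, by the inequality
$u+v\ge2\sqrt{uv}$. Hence $\sigma<\infty$ and
$0<ch<h\le(1+2\sigma/\sqrt m)^{-1}$, so Theorem~\ref{t:stoch} applies.
\end{proof}

\section{Proof of Convergence for Deterministic Unbounded Delays}\label{s:det}
We deduce Theorem~\ref{t:det} from a more general statement. The weights
$\eps_l$ and the thresholds $h_j$ are those of \cite{HY}.

\begin{thm}[General delay-adaptive step sizes]\label{t:general}
Let $c\in(0,1)$, let $\eps_l>0$ satisfy $b:=\sum_l\eps_l<\infty$, and put
\[
a_j=\sum_{l=1}^j\frac1{\eps_l},\qquad h_j=\Bigl(1+\frac bm+a_j\Bigr)^{-1}.
\]
Let the delay vectors be arbitrary. Suppose that the step sizes depend only on
the delay sequence, that $0<\eta_k\le ch_{j(k)}$, and that
$\sum_k\eta_k=\infty$. Then almost surely $x^k$ converges weakly to a fixed
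point of $T$.
\end{thm}

\subsection{Convergence proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Condition on the delay sequence. The blocks remain IID and uniform, and the
delays and step sizes become nonrandom, so Section~\ref{s:prelim} applies.

\textbf{1. Norm convergence.} Put $r_k=\sum_l\eps_l\|d^{k-l}\|^2$. From
\eqref{e:tele} with Cauchy--Schwarz, and from \eqref{e:mom},
\begin{equation}\label{e:key2}
\|e^k\|^2\le a_{j(k)}r_k,\qquad
\sum_{k<n}\EE r_k\le b\sum_{k<n}\EE\|d^k\|^2
=\frac bm\sum_{k<n}\eta_k^2\EE\|s^k\|^2 .
\end{equation}
The first inequality gives $w_k\le\eta_k^2a_{j(k)}\|s^k\|^2+r_k$, and so
\[
\sum_{k<n}\EE w_k\le\sum_{k<n}\eta_k^2\Bigl(a_{j(k)}+\frac bm\Bigr)\EE\|s^k\|^2
\le\sum_{k<n}\eta_k(c-\eta_k)\EE\|s^k\|^2 .
\]
By Lemma~\ref{l:sum}, the distance to each fixed point converges almost surely,
and $\sum_k\eta_k\EE\|s^k\|^2<\infty$.

\textbf{2. Residual convergence.} Since $\eta_k\le1$ and $\eta_ka_{j(k)}\le1$,
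\eqref{e:key2} gives $\sum_k\eta_k\EE\|e^k\|^2\le\sum_k\EE r_k<\infty$. Put
$g_k=\|Sx^k\|$, so that $g_k\le\|s^k\|+2\|e^k\|$. Then almost surely
\begin{equation}\label{e:fin}
\sum_k\eta_k\bigl(g_k^2+\|s^k\|^2\bigr)<\infty .
\end{equation}
As is usual for gradient methods with nonsummable steps (compare \cite{BT}), we
now use that the residual varies slowly. From
$|g_{k+1}-g_k|\le2\|d^k\|\le2\eta_k\|s^k\|$ we get
\[
|g_{k+1}^2-g_k^2|\le4\eta_kg_k\|s^k\|+4\eta_k^2\|s^k\|^2
\le6\eta_k\bigl(g_k^2+\|s^k\|^2\bigr).
\]
So $g_k^2$ converges whenever \eqref{e:fin} holds. Its limit is $0$, because
$\sum_k\eta_kg_k^2<\infty$ while $\sum_k\eta_k=\infty$.
Proposition~\ref{p:opial} completes the proof.
\end{proof}

\subsection{Parameter choice}
If $\liminf_kj(k)<\infty$, then $j(k)$ takes some value infinitely often. Any
step size that is a fixed positive function of $j(k)$ then has
$\sum_k\eta_k=\infty$. The choice $\eta_k=ch_{j(k)}$ therefore gives
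\cite[Theorem 6]{HY}, with convergence of the whole sequence.

For Theorem~\ref{t:det}, take $\eps_l=\sqrt m\,l^{-1-\gamma}$. Comparison with
integrals gives
\[
\frac bm\le\frac1{\sqrt m}\Bigl(1+\frac1\gamma\Bigr),\qquad
a_j\le\frac{(j+1)^{2+\gamma}}{(2+\gamma)\sqrt m}.
\]
The step size in Theorem~\ref{t:det} is thus a positive function of $j(k)$ that
is at most $ch_{j(k)}$, and Theorem~\ref{t:general} applies. \qed

\end{document}
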